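# Detecting Unseen Jailbreak Sources under Rapid Switching: Exact Dwell-Time Thresholds and Optimal Delay

Claude

*Autonomous unpublished manuscript*

## Abstract

A monitor for unseen jailbreak sources should stay silent while the attacker moves among known sources. The guarantees of Qian et al. (2026) need each source to last long enough to be recognized on its own. We determine what is possible when switches are only known to be at least $D$ prompts apart. If switches do not depend on the observed prompts, every unseen source is detectable as soon as $D\ge2$. If they may depend on them, known sources can imitate an unseen one perfectly. For linearly independent sources, we give an exact formula for the largest $D$ at which this can happen.

We also find the optimal delay at false-alarm probability $\alpha$. For a mixture at distance $\epsilon$ from the known sources and $2\le D\le\epsilon^{-2}$, it is of order $\log(1/\alpha)/(D\epsilon^4)$ without feedback. With feedback it is infinite, then exponential in $1/\epsilon$, and then of order $\log(1/\alpha)/(D^2\epsilon^6)$ as $D$ grows. We locate both transitions and obtain the sharp constant for two sources. A distribution-free detector, Cross-3, attains the polynomial rates from finite calibration data. With feedback, it needs $D$ to exceed a constant multiple of the critical value.

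## 1 INTRODUCTION

Jailbreak attacks on large language models change over time, and defenses lose accuracy when they do (Piet et al., 2025). Qian et al. (2026) therefore propose to monitor the stream of attack prompts itself. Given known attack sources $P_1,\dots,P_K$, the monitor should alarm when the prompts start to come from some $Q\notin\{P_1,\dots,P_K\}$. Switches between known sources belong to the null hypothesis.

Their analysis covers part of this null. The false-alarm bound for their detector, Persist-3, applies to decisions that use observations from a single source. Their power bound needs a window of order $\epsilon^{-2}$ at separation $\epsilon$. When known sources alternate every five prompts, they report alarms on 61% of streams. They list rapid switching and adaptive attackers as outside their theory.

The alternative is to combine the sources at every step, which is the order used by their SR-DKW comparator. However, a test that is valid under arbitrary switching cannot detect a mixture of known sources, because the attacker can draw a new source for each prompt. The range between these two extremes is the subject of this paper:

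> *How long must an attacker stay with each source before unseen sources become detectable, and how fast can they then be detected?*

The difficulty is that neither the sources nor the switching times can be recovered from short segments. Our detector does not try to recover them. Staying with a source creates serial dependence, and an unseen i.i.d. source is revealed by the absence of that dependence. An attacker who watches the stream can cancel the dependence by timing the switches, and we compute how far this cancellation can go.

We make three contributions.

- **Exact thresholds.** Without feedback, dwell time two suffices for every unseen source. With feedback, we give the critical dwell time in closed form (Theorem 4.4). For example, coins with head probabilities $0.45$ and $0.55$ can produce an exactly fair i.i.d. sequence with switches at least 13 tosses apart, but not 14.
- **Optimal delay.** We establish the phases in Table 1, including both transition points and, for two sources, the leading constant (Theorem 4.6).
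- **A distribution-free detector.** Cross-3 controls the probability of ever raising a false alarm, under infinitely many switches (Theorem 4.2). Its delay has the minimax order (Theorem 4.3 and Corollary 4.7).

**Table 1.** Order of the optimal delay divided by $\log(1/\alpha)$, for an unseen mixture at distance of order $\epsilon$ from the known sources. The constants $x_0<x_1$ are given in (6).

| Dwell time | Without feedback | With feedback |
|---|---|---|
| $D=1$ | $\infty$ | $\infty$ |
| $2\le D<x_0/\epsilon$ | $1/(D\epsilon^4)$ | $\infty$ |
| $x_0/\epsilon<D<x_1/\epsilon$ | $1/(D\epsilon^4)$ | $e^{\Theta(1/\epsilon)}$ |
| $x_1/\epsilon<D\le\epsilon^{-2}$ | $1/(D\epsilon^4)$ | $1/(D^2\epsilon^6)$ |
| $D\ge\epsilon^{-2}$ | $1/\epsilon^2$ | $1/\epsilon^2$ |

## 2 Related Work

**Sequential detection.** E-detectors handle composite nulls once suitable e-processes are available (Shin et al., 2022; Saha and Ramdas, 2026). For unrestricted switching, the convex hull determines the error exponent and feedback does not help the adversary (Brandão et al., 2020). We show that feedback matters greatly once a dwell time is imposed.

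The closest recent work is Wu (2027), on audits with a switching null. That paper uses posterior-triggered switches in its lower bounds. For blocks of $L$ i.i.d. rows, it finds a critical block size and, in a tied case with gap $d$, the information $\min\{Ld^2,L^2d^4\}$ per block. This has the form of our rate without feedback. Its results rely on a bound on the total number of switches or on known block boundaries. We assume neither.

**Dependence and hiding.** Grouped samples identify mixtures (Vandermeulen and Scott, 2019). Hao et al. (2021) cancel unknown mean shifts in variance estimation by combining two lags when segments have length at least two. Identity (1) below is a local version of that cancellation. Predictable sign changes can hide the bias of a coin or the drift of a Brownian motion (Rásonyi et al., 2009; Prokaj et al., 2011). Those constructions do not constrain the spacing of the changes.

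**Tools.** Our attacker moves as little probability mass as possible, as in the shrinking dartboard algorithm (Geulen et al., 2010). The reflecting band and its potential function come from singular control and from portfolio selection with transaction costs (Karatzas, 1983; Taksar et al., 1988). Lemma 2 combines the usual change of measure (Lai, 1998) with the reverse information projection (Grünwald et al., 2024).

## 3 Method

We define the switching null in Section 3.1 and construct Cross-3 in Sections 3.2 to 3.4.

### 3.1 Problem formulation

**Stream model.** Let $\mathcal G_t$ be the attacker's information after $t$ prompts, including the observations $X_1,\dots,X_t$ and any private randomness. A *schedule* picks a $\mathcal G_{t-1}$-measurable source $S_t\in[K]$. Given $\mathcal G_{t-1}$, the observation $X_t$ has law $P_{S_t}$.

A *change point* is a time $t\ge2$ with $S_t\ne S_{t-1}$. The schedule has *dwell time* $D$ if any two change points are at least $D$ apart. The first segment may be shorter, since monitoring can begin in the middle of it.

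**Hypotheses.** The *adaptive* null consists of all schedules with dwell time $D$. The *oblivious* null consists of those for which the whole sequence $(S_t)$ is $\mathcal G_0$-measurable. Under the alternative, there is an unknown time $\nu$ such that $X_\nu,X_{\nu+1},\dots$ are i.i.d. from $Q\notin\{P_1,\dots,P_K\}$ and independent of the past.

**Performance.** A detector is a stopping time $T$ of the observations. It has *level* $\alpha$ if $\mathbb P(T<\infty)\le\alpha$ for every schedule in the null.

- $Q$ is *detectable* if, for some $C<\infty$ and every $\alpha\in(0,1)$, a level-$\alpha$ detector satisfies $\mathbb E(T-\nu+1)_+\le C\log(e\nu/\alpha)$ for all $\nu$.
- $Q$ is *imitable* if some null schedule produces a stream that is exactly i.i.d. from $Q$. At $\nu=1$, no level-$\alpha$ detector then has power above $\alpha$, however long it waits.

Write $\mathbb P_Q$ and $\mathbb E_Q$ for the case $\nu=1$. The *optimal delay coefficient* is
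$$
\mathsf C=\lim_{\alpha\to0}\ \inf_{T\text{ of level }\alpha}\ \frac{\mathbb E_QT}{\log(1/\alpha)} .
$$
We write $\mathsf C^{\rm ob}$ and $\mathsf C^{\rm ad}$ for the two nulls. The infimum allows detectors that know all the distributions. Lemma 2 shows that the limit exists wherever we use it.

### 3.2 Features and calibration

Cross-3 uses a fixed map $\phi$ into a separable Hilbert space, with $\|\phi(x)-\phi(x')\|\le1$ for all $x,x'$. It may be a kernel embedding, or the rescaled vector of source-wise conformal evidence $(-\log p_k(x))_{k\le K}$ of Qian et al. (2026).

Let $\mu_k$ and $\mu_Q$ be the means of $\phi$ under $P_k$ and $Q$. The nearest-source separation and the hull separation are
$$
\Delta=\min_k\|\mu_Q-\mu_k\|,\qquad h=\operatorname{dist}\big(\mu_Q,\operatorname{conv}\{\mu_1,\dots,\mu_K\}\big)\le\Delta .
$$
Let $\widehat\mu_k$ be the average of $\phi$ over $n$ calibration observations from $P_k$. For $\beta\in(0,1)$, set
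$$
\rho=\frac{1+\sqrt{\log(K/\beta)/2}}{\sqrt n}.
$$

### 3.3 Evidence from three adjacent windows

Define
$$
\Psi(a,b,c)=\langle a,b\rangle+\langle b,c\rangle-\langle a,c\rangle=\|b\|^2-\langle b-a,\,b-c\rangle. \tag{1}
$$
If $D\ge2$, every prompt shares its source with at least one neighbor. For three consecutive features centered at $\mu_Q$, the mean of $\Psi$ is therefore at least $\Delta^2$ under every oblivious schedule. Under $Q$ it is zero.

To exploit longer dwell times, we replace single features by window sums. For centered features $Y_1,\dots,Y_W$, let $\tau$ be the first $i$ with $\|Y_1+\dots+Y_i\|\ge2\sqrt W$, or $\tau=W$ if there is none. The *stopped sum* is
$$
U=W^{-1/2}(Y_1+\dots+Y_\tau).
$$
Stopping limits what an attacker can gain by switching just after a large fluctuation.

### 3.4 Votes and confirmation

Fix $C_0=2^{15}$. We have not optimized the constants. Cross-3 runs in parallel at the scales $\delta=2^{-l}$, $l\ge1$. The window length depends on the null:
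$$
W^{\rm ob}=\max\big\{1,\lfloor\min(\delta^{-2},D/C_0)\rfloor\big\},\qquad
W^{\rm ad}=\big\lfloor\min\{\delta^{-2},(D\delta/C_0)^2\}\big\rfloor. \tag{2}
$$
Let $M=\lceil C_0/\delta^2\rceil$. Each scale has two tests. Each test cuts the stream into consecutive blocks and casts a vote in $\{0,1\}$ on every block.

**Hull test.** A block has $M$ observations, with feature average $\bar\phi$. The vote is 1 if $\operatorname{dist}(\bar\phi,\operatorname{conv}\{\widehat\mu_k\})\ge\rho+\delta$.

**Cross test.** This test is used when $D\ge2$ and $W\ge1$. Let $J=\lceil C_0^2/(W\delta^2)^2\rceil$. A block has $M+3WJ$ observations. The first $M$ give the average $\bar\phi$. The remaining features are centered at $\bar\phi$ and divided into $J$ triples of adjacent windows. Let $Z_i$ be $\Psi$ applied to the three stopped sums of triple $i$. The vote is 1 if
$$
\min_k\|\bar\phi-\widehat\mu_k\|\ge\rho+\delta
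\qquad\text{and}\qquad
\frac1J\sum_{i=1}^JZ_i\le\frac{W\delta^2}{16}. \tag{3}
$$
The first condition says that no single known source explains the average. The second says that the stream has too little dependence to come from switching.

**Confirmation.** At level $\alpha'$, let $L_i=\lceil8\log(i(i+1)/\alpha')\rceil$. A test alarms after block $i\ge L_i$ if at least half of its last $L_i$ votes equal 1. Cross-3 gives each test at scale $l$ the level $\alpha/(2l(l+1))$ and stops at the first alarm.

## 4 Theoretical Results

Section 4.1 analyzes Cross-3. Section 4.2 determines which sources can be detected at all, and Section 4.3 determines the best possible delay. Appendix A states three supporting lemmas, and Appendix B contains all proofs.

**Assumption 4.1 (Frozen features and calibration).** The map $\phi$ is fixed in advance. For each $k$, the observations defining $\widehat\mu_k$ are i.i.d. from $P_k$ and were not used to build $\phi$. All offline data are $\mathcal G_0$-measurable, so the attacker may know them.

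### 4.1 False alarm control and detection delay of Cross-3

**Theorem 4.2 (False alarm control under switching).** Under Assumption 4.1, the event $\mathcal E=\{\max_k\|\widehat\mu_k-\mu_k\|\le\rho\}$ has probability at least $1-\beta$. For every calibration outcome in $\mathcal E$, Cross-3 has level $\alpha$ for the null used in (2).

To state the delay, define
$$
I^{\rm ob}=\min\{\Delta^2,(D-1)\Delta^4\},\qquad
I^{\rm ad}=\min\{\Delta^2,D^2\Delta^6\}\,\mathbb I\{D\Delta\ge8C_0\}.
$$

**Theorem 4.3 (Detection delay).** Let $I^\circ$ be $I^{\rm ob}$ or $I^{\rm ad}$, according to the null. Suppose that
$$
I=\max\big\{h^2\,\mathbb I\{h\ge4\rho\},\ I^\circ\,\mathbb I\{\Delta\ge4\rho\}\big\}>0 .
$$
Then, on $\mathcal E$, for every $\nu$ and an absolute constant $C$,
$$
\mathbb E(T-\nu+1)_+\le\frac CI\log\frac{e\nu\log(e/I)}{\alpha}.
$$

Both theorems are proved in Appendix B.4. Each segment contributes positive expected evidence of dependence, and each switch can remove a limited amount. The lengths in (2) make the first effect larger than the second.

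The detector needs no knowledge of $Q$, $\Delta$, $h$ or $\nu$. The constant does not depend on $K$ or on the dimension. The rate $I^\circ$ needs only $n\gtrsim\Delta^{-2}\log(eK/\beta)$ calibration observations per source, whatever the dwell time.

### 4.2 Exact dwell-time thresholds

Suppose that $Q=\sum_kw_kP_k$ is an unseen mixture. For $w_k>0$, let $a_k$ and $b_k$ be the essential infimum and supremum of $dP_k/dQ$. Then $0\le a_k<1<b_k\le1/w_k$. Define
$$
D^*=\min_{k:\,w_k>0}\ \min_{m\in\{1,2,\dots\}}\ \left\lfloor m+\frac{-\log(1-a_k^m)}{\log b_k}\right\rfloor. \tag{4}
$$

**Theorem 4.4 (Detectability).** Let $Q\notin\{P_1,\dots,P_K\}$.

1. If $Q$ is not a mixture of known sources, it is detectable under both nulls for every $D$. If it is a mixture and $D=1$, it is imitable under both.
2. If $D\ge2$, then $Q$ is detectable under the oblivious null.
3. If $Q$ is a mixture and $D\le D^*$, then $Q$ is imitable under the adaptive null.
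4. If $Q$ is a mixture, $D>D^*$, and the measures $P_1,\dots,P_K$ are linearly independent, then $Q$ is detectable under the adaptive null.

For linearly independent sources, this decides every case. The proof is in Appendix B.5. To imitate $Q$, the attacker must keep the observer's conditional law of $S_t$ equal to $w$. Each observation disturbs this law, and the attacker restores it by switching with a suitable probability. Probability mass that has just switched cannot move again for $D$ steps.

The worst history for source $k$ consists of $m$ observations against it, which force mass into it, followed by $D-m$ observations in its favor, which inflate that mass. Formula (4) says when the immovable mass can exceed $w_k$.

**Remark 4.5 (Adaptive evasion).** Part 3 also applies with the roles reversed. Suppose that a known source is a mixture of sources available to the attacker, some of them unseen. The attacker can then use the unseen sources at their mixture frequencies, with switches at least $D^*$ apart, while the stream is exactly i.i.d. from the known source. In this situation no detector can handle the adaptive evasion that Qian et al. (2026) leave open.

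### 4.3 Optimal delay

Fix linearly independent distributions $R_1,\dots,R_K$ with $K\ge2$, and positive weights $w_k$ summing to one. For $0<\epsilon<1$, let
$$
Q=\sum_kw_kR_k,\qquad P_k=(1-\epsilon)Q+\epsilon R_k. \tag{5}
$$
Let $u_k=dR_k/dQ-1$, with essential infimum $-\underline u_k$ and essential supremum $\bar u_k$. Define
$$
x_0=\min_k\left\{\frac{\log(1+\underline u_k/\bar u_k)}{\underline u_k}+\frac{\log(1+\bar u_k/\underline u_k)}{\bar u_k}\right\},\qquad
x_1=\frac1{\max_k\operatorname{TV}(R_k,Q)}. \tag{6}
$$
The distance $\operatorname{TV}(R_k,Q)$ is at most $\bar u_kQ(u_k>0)$ and at most $\underline u_kQ(u_k<0)$. Its reciprocal is thus at least $1/\underline u_k+1/\bar u_k$. Since $\log(1+z)<z$ for $z>0$, we always have $x_0<x_1$.

**Theorem 4.6 (Phases of the optimal delay).** In (5), consider any sequence with $\epsilon\to0$ and $D\epsilon\to x\in[0,\infty]$. Implied constants may depend on $(R_k,w_k)_k$ and $x$.

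1. Under the oblivious null, $1/\mathsf C^{\rm ob}\asymp\min\{\epsilon^2,(D-1)\epsilon^4\}$.
2. If $x<x_0$, then eventually $\mathsf C^{\rm ad}=\infty$.
3. If $x_0<x<x_1$, then $\log\mathsf C^{\rm ad}\asymp1/\epsilon$.
4. If $x>x_1$, then $1/\mathsf C^{\rm ad}\asymp\min\{\epsilon^2,D^2\epsilon^6\}$.
5. Let $K=2$, $w=w_1\le1/2$ and $\chi^2=\mathbb E_Q(u_1-u_2)^2$. If $D\epsilon\to\infty$ and $D\epsilon^2\to0$, then
$$
\mathsf C^{\rm ad}=(1+o(1))\,\frac{96}{w^2(1-w)^4\,\chi^6\,D^2\epsilon^6}.
$$

Appendix B.6 gives the proof. Below $x_0$, exact imitation is possible on every history. Between $x_0$ and $x_1$, it fails only on exponentially rare histories. Above $x_1$, it would need too many switches on typical histories. The attacker then keeps the observer's posterior in a band of width of order $D\epsilon^2$, which leaks information of order $\epsilon^2(D\epsilon^2)^2$ per step.

**Corollary 4.7 (Minimax order of Cross-3).** There are absolute constants $\Delta_0,C>0$ with the following property. For all $0<\Delta\le\Delta_0$ and $0\le h\le\Delta$, there is an instance with $K=2$, hull separation $h$, and nearest-source separation in $[\Delta,\sqrt2\Delta]$, such that for every $D$,
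$$
\frac1{\mathsf C^{\rm ob}}\le C\big(h^2+\min\{\Delta^2,(D-1)\Delta^4\}\big),\qquad
\frac1{\mathsf C^{\rm ad}}\le C\big(h^2+\min\{\Delta^2,D^2\Delta^6\}\,\mathbb I\{D\Delta>1/3\}\big).
$$

Thus, given enough calibration data, the coefficient of $\log(1/\alpha)$ in Theorem 4.3 has the best possible order, even among detectors that know every distribution. For the adaptive null, this comparison excludes the constant-factor range $1/3<D\Delta<8C_0$.

## 5 A Worked Example

Let each observation be one bit. The known sources have head probabilities $(1\pm\epsilon)/2$, and $Q$ is fair. Then $a_k=1-\epsilon$ and $b_k=1+\epsilon$. Table 2 evaluates the thresholds.

**Table 2.** Smallest dwell time at which the fair coin is detectable.

| Known head probabilities | Oblivious | Adaptive ($D^*+1$) | Single-segment scale $\epsilon^{-2}$ |
|---|---|---|---|
| 0.40, 0.60 | 2 | 7 | 25 |
| 0.45, 0.55 | 2 | 14 | 100 |
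| 0.49, 0.51 | 2 | 70 | 2500 |

Here $x_0=\log4$ and $x_1=2$. For $\epsilon^{-1}\ll D\ll\epsilon^{-2}$, the optimal adaptive delay coefficient is asymptotic to $96/(D^2\epsilon^6)$.

## 6 Conclusion

Unseen sources can be detected even when no segment is long enough to identify its own source. The necessary dwell time is two for an oblivious attacker and of order $1/\epsilon$ for an adaptive one, and the optimal delay is determined in both cases. The results are theoretical, and Cross-3 would need smaller constants for deployment. We have not determined the exact adaptive threshold for linearly dependent sources, the behavior at $x=x_0$ and $x=x_1$, or the sharp constant for $K>2$.

# Supplementary Materials

## A Additional Theoretical Results

Both nulls have a *restart property*. Given any event in $\mathcal G_s$ of positive probability, the process after time $s$ is again a schedule in the same null. Hence an expectation bound that holds for every null schedule also holds for any later block, conditionally on the past.

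**Lemma 1 (From votes to detectors).** Suppose that a vote on $N$ observations equals 1 with probability at most $1/4$ under every null schedule. Then the confirmation rule at level $\alpha$ has level $\alpha$. If the vote equals 1 with probability at least $3/4$ under $Q$, then $\mathbb E(T-\nu+1)_+\le CN\log(e\nu/\alpha)$ for an absolute $C$.

In particular, let $f$ be a bounded function of $r$ consecutive observations, with $\mathbb Ef\le0$ under every null schedule and $\mathbb E_Qf>0$. Then $Q$ is detectable, with $N=r\lceil16\|f\|_\infty^2/(\mathbb E_Qf)^2\rceil$.

Let $\kappa=\max_k\operatorname{KL}(Q\|P_k)$. Let $H_N$ be the infimum of $\operatorname{KL}(Q^{\otimes N}\|\mathbb P_N)$ over null laws $\mathbb P_N$ of $(X_1,\dots,X_N)$.

**Lemma 2 (Delay and information).** Suppose that every $P_k$ has a density with respect to $Q$ that is bounded above and away from zero. Then the limit defining $\mathsf C$ exists, and for all $N$,
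$$
\frac{H_N}N\le\frac1{\mathsf C}\le\frac{H_N+2D\kappa}{N}.
$$

The last lemma constructs adaptive attackers. Assume $P_k\ll Q$ and write $r_k=dP_k/dQ$. Let $\pi_t$ be a target probability vector that depends on $X_{<t}$, with $\lambda_t=\sum_k\pi_{t,k}r_k(X_t)>0$. Define the posterior, the inflow and the load by
$$
\pi^+_{t,k}=\frac{\pi_{t,k}r_k(X_t)}{\lambda_t},\qquad
q_{t,k}=(\pi_{t+1,k}-\pi^+_{t,k})_+,\qquad
\ell_{t,k}=\sum_{s=\max(1,t-D+1)}^{t}q_{s,k}\prod_{i=s+1}^t\frac{r_k(X_i)}{\lambda_i}. \tag{7}
$$

**Lemma 3 (Tracking a target posterior).** Let $\sigma$ be the first $t$ with $\ell_{t,k}>\pi_{t+1,k}$ for some $k$. There is an adaptive schedule with dwell time $D$ such that $\mathbb P(S_t=k\mid X_{<t})=\pi_{t,k}$ on $\{t\le\sigma\}$.

## B Proofs

### B.1 Proof of Lemma 1

By the restart property, each vote has conditional mean at most $1/4$ under the null. The Azuma–Hoeffding inequality bounds the alarm probability at block $i$ by $e^{-L_i/8}\le\alpha/(i(i+1))$. These bounds sum to $\alpha$.

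Under the alternative, all blocks after $i_0=\lceil(\nu-1)/N\rceil\le\nu$ are i.i.d. from $Q$. There is $j_0=O(\log(e\nu/\alpha))$ such that $L_{i_0+j}\le j$ for all $j\ge j_0$. For such $j$, Hoeffding's inequality bounds the probability of no alarm at block $i_0+j$ by $e^{-L_{i_0+j}/8}\le1/(j(j+1))$. Summing these tails gives the delay bound.

For the last claim, average $f$ over $\lceil16\|f\|_\infty^2/(\mathbb E_Qf)^2\rceil$ consecutive groups. Vote 1 if the average is at least $\mathbb E_Qf/2$. By Azuma–Hoeffding, both error probabilities are at most $e^{-2}<1/4$. ∎

### B.2 Proof of Lemma 2

The densities $d\mathbb P_N/dQ^{\otimes N}$ form a convex set and are uniformly bounded above and away from zero. Their closure in $L^2$ is weakly compact. The continuous concave functional $\mathbb E_Q\log L$ therefore attains its supremum $-H_N$ at some $L^*$ in the closure. Differentiating toward any null density $L$ gives $\mathbb E_Q[L/L^*]\le1$.

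By the restart property, the product of $1/L^*$ over consecutive blocks is a nonnegative supermartingale under the null. Stop when it reaches $1/\alpha$. Ville's inequality gives level $\alpha$. If $H_N>0$, Wald's identity gives
$$
\mathbb E_QT\le N\{\log(1/\alpha)+\|\log L^*\|_\infty\}/H_N .
$$

Conversely, take any null schedule and build a cycle of length $N+2D$. Emit $D$ extra observations from $P_{S_1}$, run the schedule for $N$ steps without showing it those observations, and emit $D$ extra observations from $P_{S_N}$. Independent repetitions of this cycle form a schedule in the same null.

Given the middle observations, the extra ones follow a mixture of laws $P_j^{\otimes D}\otimes P_k^{\otimes D}$. By the chain rule and convexity, one cycle has divergence at most $\operatorname{KL}(Q^{\otimes N}\|\mathbb P_N)+2D\kappa$. For a level-$\alpha$ detector with $\mathbb E_QT<\infty$, Wald's identity and data processing on the event $\{T<\infty\}$ give
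$$
\mathbb E_Q\Big\lceil\frac T{N+2D}\Big\rceil\,\big\{\operatorname{KL}(Q^{\otimes N}\|\mathbb P_N)+2D\kappa\big\}\ge\log(1/\alpha).
$$
Thus the reciprocals of the upper and lower limits defining $\mathsf C$ both lie in the stated interval. Its length tends to zero as $N\to\infty$, so they coincide. ∎

### B.3 Proof of Lemma 3

Draw $S_1\sim\pi_1$. Suppose that $t<\sigma$, that the claim holds through time $t$, and that for each $s<t$ the probability of entering $k$ at time $s+1$, given $X_{\le s}$, is $q_{s,k}$.

Given $X_{\le t}$, the law of $S_t$ is $\pi_t^+$. Call the schedule *locked* if it entered its current source at a time $s+1$ with $t-D+1\le s\le t-1$. Otherwise it may switch at time $t+1$. By Bayes' rule, the probability of being locked in $k$ is $\ell_{t,k}-q_{t,k}$.

Consider a source with surplus $\pi^+_{t,k}-\pi_{t+1,k}>0$. Then $q_{t,k}=0$, and its unlocked mass $\pi^+_{t,k}-\ell_{t,k}$ is at least the surplus. An unlocked schedule in $k$ leaves with probability equal to the surplus divided by the unlocked mass. It moves to $j$ with probability proportional to $q_{t,j}$. In all other cases it stays.

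The total surplus equals $\sum_jq_{t,j}$. Hence source $j$ receives exactly $q_{t,j}$, and $S_{t+1}$ has conditional law $\pi_{t+1}$. For $t\ge\sigma$, set $S_{t+1}=S_t$. A locked schedule never switches, so the dwell time is $D$. ∎

### B.4 Proofs of Theorems 4.2 and 4.3

We have $\mathbb E\|\widehat\mu_k-\mu_k\|\le n^{-1/2}$, and changing one observation changes this norm by at most $1/n$. McDiarmid's inequality and a union bound give $\mathbb P(\mathcal E)\ge1-\beta$.

Fix an outcome in $\mathcal E$ and a scale $\delta$. We verify the conditions of Lemma 1. The argument also applies with exact means and $\rho=0$.

**Step 1: the hull test under the null.** The average $\bar\phi$ equals $M^{-1}\sum_t\mu_{S_t}$ plus a martingale average with second moment at most $1/M$. The first term is within $\rho$ of $\operatorname{conv}\{\widehat\mu_k\}$. Hence the vote is 1 with probability at most $1/(M\delta^2)\le1/4$.

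**Step 2: one window.** For the cross test, condition on the past at the end of the first $M$ observations. We may assume that the first condition in (3) holds. Then $d_k=\mu_k-\bar\phi$ satisfies $\|d_k\|\ge\delta$. Put
$$
\xi_k=\sqrt W\|d_k\|,\qquad s_k=\min\{\xi_k,1\},\qquad s_0=\sqrt W\delta .
$$
Since $W\delta^2\le1$, we have $s_k\ge s_0$. Centered features have norm at most one, so all normalized partial sums up to $\tau$ have norm at most 3. In particular, $|Z_i|\le27$.

Consider a stretch of a window in which the source is $k$. By Wald's identity and the bound just given, its contribution to $U$ has conditional mean of norm at most $\min\{\xi_k,6\}\le6s_k$.

If the whole window comes from $P_k$, then $\|\mathbb EU\|=\xi_k\mathbb E\tau/W$. Let $i_0=\lfloor Ws_k/\xi_k\rfloor$, so that $i_0\le W$ and $i_0\|d_k\|\le\sqrt W$. The diameter bound gives $\mathbb E\|\phi(X)-\mu_k\|^2\le1/2$. By Doob's inequality, with probability at least $1/2$ the martingale part of the sum stays below $\sqrt W$ in norm through step $i_0$. On that event, $\tau\ge\min\{W,i_0+1\}\ge Ws_k/\xi_k$. Therefore $\|\mathbb EU\|\ge s_k/2$. A triple drawn entirely from $P_k$ thus has $\mathbb EZ=\|\mathbb EU\|^2\ge s_k^2/4$.

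**Step 3: one triple.** In the oblivious case with $W=1$, identity (1) and $D\ge2$ show that each $Z_i$ has conditional mean at least $\delta^2=s_0^2$. In all other cases, (2) gives $D\ge C_0W$, so a triple contains at most one switch.

Condition on the past at the start of the triple, and let $j$ be its first source. Let $B$ be the event that a switch occurs inside the triple, and let $k$ be the new source. We claim that
$$
\mathbb E\big[Z+\mathbb I_B(\omega_j+\omega_k)\big]\ge s_j^2/4,\qquad
\omega_k=\begin{cases}217s_k^2&\text{(oblivious)},\\108s_k&\text{(adaptive)}.\end{cases} \tag{8}
$$

In the oblivious case, $B$ and $k$ are already determined and the three windows are independent. Off $B$, use Step 2. On $B$, each window mean has norm at most $6(s_j+s_k)$. Hence $\mathbb EZ\ge-108(s_j+s_k)^2\ge-216(s_j^2+s_k^2)$, which gives (8).

In the adaptive case, define $\widetilde Z$ by replacing the observations from the switch onward with fresh draws from $P_j$. The modified observations are i.i.d. from $P_j$, so $\mathbb E\widetilde Z\ge s_j^2/4$. Off $B$, we have $\widetilde Z=Z$.

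On $B$, condition on the attacker's information just before the first observation from $k$. The rest of the triple is i.i.d. from $P_k$ in the actual sequence and from $P_j$ in the modified one. In both sequences, the three stopped sums are conditionally independent. The conditional means of $Z$ and $\widetilde Z$ are therefore $\Psi$ evaluated at the conditional window means.

By Step 2, corresponding window means differ by at most $6(s_j+s_k)$. On the ball of radius 3, $\Psi$ is 6-Lipschitz in each of its three arguments. The two conditional means thus differ by at most $108(s_j+s_k)$, which proves (8).

**Step 4: summing over triples.** Let $j_i$ be the first source of triple $i$. Let $Z_i'$ be the quantity inside the expectation in (8), minus $s_{j_i}^2/4$. It has nonnegative conditional mean and conditional range at most $54+434<512$.

At each switch, charge $\omega_j$ to the segment that ends and $\omega_k$ to the one that begins. The first and last segments meeting the triples are charged at most 434 in total. Any other segment, with source $k$, is charged at most $2\omega_k$. It contains the first observation of at least $\lfloor D/(3W)\rfloor\ge D/(6W)$ triples. Moreover,
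$$
\frac D{6W}\cdot\frac{s_k^2}8\ge2\omega_k .
$$
This follows from $D/W\ge C_0$ in the oblivious case, and from $Ds_k/W\ge D\delta/\sqrt W\ge C_0$ in the adaptive case. Hence, on every path,
$$
\sum_iZ_i\ge\sum_iZ_i'+Js_0^2/8-434 .
$$
In the oblivious case with $W=1$, the same statements hold with $Z_i'=Z_i-s_0^2/8$.

Since $Js_0^2\ge C_0^2$, a vote of 1 implies $\sum_iZ_i'\le-Js_0^2/32$. By Azuma–Hoeffding, this has probability at most $\exp(-2Js_0^4/2^{28})\le e^{-8}$. Lemma 1 and a union bound over all tests prove Theorem 4.2.

**Step 5: the alternative.** On a block drawn from $Q$, Markov's inequality gives $\|\bar\phi-\mu_Q\|\le\delta/8$ with probability at least $1-1/512$.

Suppose that $h>0$ and $h\ge4\rho$. Choose the scale $\delta\in(h/8,h/4]$. The hull vote is then 1 on this event, and the block length is $O(h^{-2})$.

Suppose that $I^\circ>0$ and $\Delta\ge4\rho$. Choose $\delta\in(\Delta/8,\Delta/4]$. The cross test is in use, and the first condition in (3) holds on the same event. Given $\bar\phi$, the $Z_i$ are i.i.d. with mean
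$$
\|\mathbb EU\|^2\le W\|\mu_Q-\bar\phi\|^2\le s_0^2/64 .
$$
By Chebyshev's inequality, the second condition fails with probability at most $27^2\cdot64^2/(9Js_0^4)<0.001$. By (2), the block length is $O(1/(W\delta^4))=O(1/I^\circ)$.

Apply Lemma 1 to the test that attains $I$. Its scale index is $l=O(\log(e/I))$, which proves Theorem 4.3. ∎

### B.5 Proof of Theorem 4.4

**Part 1.** The mixtures form a compact convex subset of $L^1(Q+\sum_kP_k)$. If $Q$ lies outside it, the Hahn–Banach theorem gives a bounded $f$ with $\mathbb E_{P_k}f\le0<\mathbb E_Qf$ for all $k$. Apply Lemma 1. If $Q=\sum_kw_kP_k$ and $D=1$, draw the $S_t$ i.i.d. from $w$.

**Part 2.** Choose sets $A_k$ with $P_k(A_k)\ne Q(A_k)$. Let $Y_t=(\mathbb I\{X_t\in A_k\}-Q(A_k))_{k\le K}$ and $d=\min_k\|\mathbb E_{P_k}Y_1\|>0$. Given an oblivious schedule, $Y_1,Y_2,Y_3$ are independent and $S_2\in\{S_1,S_3\}$. By (1), the function $f=d^2-\Psi(Y_1,Y_2,Y_3)$ has null mean at most zero. Since $\mathbb E_Qf=d^2$, Lemma 1 applies.

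**Part 3.** Discard the sources with $w_k=0$. The condition $D\le D^*$ is equivalent to
$$
(1-a_k^m)\,b_k^{D-m}\le1\qquad\text{for all remaining }k\text{ and }1\le m\le D. \tag{9}
$$
Apply Lemma 3 with $\pi_t\equiv w$. Then $\lambda_t=1$ and $q_{t,k}=w_k(1-r_k(X_t))_+$. By (7), $\ell_{t,k}/w_k$ is obtained from 0 by applying at most $D$ maps of the form $z\mapsto rz+(1-r)_+$, with $r\in[a_k,b_k]$. On $[0,1]$, each map is bounded by the increasing function
$$
G(z)=\max\{1-a_k+a_kz,\ b_kz\}.
$$
The orbit of 0 under $G$ is increasing, and so is the second branch minus the first. The orbit therefore uses the first branch for some steps and then only the second. Hence the $j$th iterate is $G^j(0)=(1-a_k^m)b_k^{j-m}$ for some $1\le m\le j$.

By (9), this is at most 1 for $j\le D$. Induction gives $\ell_{t,k}\le w_k$, so $\sigma=\infty$. The conditional law of every $X_t$ given $X_{<t}$ is then $\sum_kw_kP_k=Q$.

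**Part 4.** Choose $k$ and $m$ that violate (9). By the definition of $a_k$ and $b_k$, there are sets $A,B$ of positive $Q$-measure whose ratios $a=P_k(A)/Q(A)$ and $b=P_k(B)/Q(B)$ satisfy $(1-a^m)b^{D-m}>1$.

By linear independence, there is a bounded $g$ with $\mathbb E_{P_j}g=\mathbb I\{j=k\}$ for all $j$. Thus $\mathbb E[g(X_t)\mid\mathcal G_{t-1}]=\mathbb I\{S_t=k\}$ under the null, and $\mathbb E_Qg=w_k$. Define
$$
E=\{X_1,\dots,X_m\in A\},\qquad F=E\cap\{X_{m+1},\dots,X_D\in B\}.
$$
Let $E'\in\mathcal G_m$ be the event that $E$ holds, $S_{m+1}=k$, and $S_1,\dots,S_m$ are not all equal to $k$. Successive conditioning gives $\mathbb P(E,\ S_1=\dots=S_m=k)\le P_k(A)^m\,\mathbb P(S_1=k)$. Hence
$$
\mathbb P(E')\ge\mathbb P(E,\ S_{m+1}=k)-P_k(A)^m\,\mathbb P(S_1=k).
$$
On $E'$, the segment containing $m+1$ began at a change point in $[2,m+1]$. It therefore lasts through time $D+1$, and
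$$
\mathbb P(F,\ S_{D+1}=k)\ge P_k(B)^{D-m}\,\mathbb P(E').
$$
These two inequalities show that
$$
f=P_k(B)^{D-m}\big\{\mathbb I_E\,g(X_{m+1})-P_k(A)^m g(X_1)\big\}-\mathbb I_F\,g(X_{D+1})
$$
has mean at most zero under every adaptive schedule. On the other hand,
$$
\mathbb E_Qf=w_k\,Q(A)^mQ(B)^{D-m}\big\{(1-a^m)b^{D-m}-1\big\}>0. \tag{10}
$$
Lemma 1 completes the proof. ∎

### B.6 Proof of Theorem 4.6

The $u_k$ are bounded, $r_k=1+\epsilon u_k$, and $\kappa=O(\epsilon^2)$. Write $\theta=D\epsilon^2$.

**Step 1: the first transition.** Substitute $m=z/\epsilon$ in (4). After multiplication by $\epsilon$, the expression inside the floor is convex in $z$ and converges locally uniformly on $(0,\infty)$ to
$$
z-\bar u_k^{-1}\log(1-e^{-\underline u_kz}).
$$
This limit is minimized where $e^{-\underline u_kz}=\bar u_k/(\underline u_k+\bar u_k)$, and its minimum is the $k$th term in (6). Hence $\epsilon D^*\to x_0$. Theorem 4.4 now gives part 2.

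**Step 2: upper bounds on the delay.** Choose bounded $g_k$ with $\mathbb E_{R_j}g_k=\mathbb I\{j=k\}$. A fixed multiple of $(g_k)_k$ is a feature map with $\Delta\asymp\epsilon$. Theorems 4.2 and 4.3, with exact means, give the delay upper bound in part 1, and in part 4 when $x=\infty$.

For the other cases, use $g=w_k+(g_k-w_k)/\epsilon$. It satisfies $\mathbb E_{P_j}g=\mathbb I\{j=k\}$ and $\|g\|_\infty=O(1/\epsilon)$.

Suppose that $x_0<x<\infty$. Take the minimizing $k$ and $z$ from Step 1, and $m=\lceil z/\epsilon\rceil$. Since $z<x_0$, eventually $m\le D$. Choose fixed sets $A$ and $B$ on which $u_k$ is sufficiently close to $-\underline u_k$ and $\bar u_k$. The factor in braces in (10) then stays bounded away from zero, so $\mathbb E_Qf\ge e^{-O(D)}$. Lemma 1 gives $\log\mathsf C^{\rm ad}\le O(1/\epsilon)$.

Suppose that $x_1<x<\infty$. Take $k$ attaining $x_1$, and let $A=\{u_k<0\}$ and $p=P_k(A)$. Then $Q(A)-p=\epsilon/x_1$. Consider
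$$
f=\sum_{t=1}^N\big\{\mathbb I_A(X_t)-p-1/D\big\}\,g(X_{t+1}).
$$
Under the null, write $\iota_t=\mathbb I\{S_t=k\}$. Replacing $g(X_{t+1})$ by $\iota_{t+1}$ changes $f$ by a martingale. On every path,
$$
\mathbb I_A(X_t)\iota_{t+1}\le\mathbb I_A(X_t)\iota_t+\iota_{t+1}(1-\iota_t),\qquad
\sum_t\iota_{t+1}(1-\iota_t)\le1+\frac1D\sum_t\iota_{t+1}.
$$
Also, $\sum_t\{\mathbb I_A(X_t)-p\}\iota_t$ is a martingale, and $\sum_t\iota_t\le1+\sum_t\iota_{t+1}$. Thus $f$ is at most 2 plus a centered variable of variance $O(N/\epsilon^2)$.

Under $Q$, $f$ has mean $Nw_k(\epsilon/x_1-1/D)\gtrsim N\epsilon$ and variance $O(N/\epsilon^2)$. Take $N$ to be a large multiple of $\epsilon^{-4}$, and vote 1 when $f$ exceeds half this mean. Chebyshev's inequality and Lemma 1 give $\mathsf C^{\rm ad}=O(\epsilon^{-4})$, as part 4 requires.

**Step 3: one-step estimates and the oblivious lower bound.** From now on, all expectations are under $Q$. Represent a probability vector $\pi$ by $y=(\pi_k-w_k)_{k<K}$. For one observation, let $\lambda$ and $y^+$ be the predictive density and the posterior from (7). Put $\zeta=y^+-y$ and $\operatorname{kl}(y)=-\mathbb E\log\lambda$.

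We have $\lambda=1+O(\epsilon\|y\|)$, $\mathbb E\lambda=\mathbb Er_k=1$, and $\zeta_k=\pi_k(r_k-\lambda)/\lambda$. With $v=\sum_{k<K}w_k^2\mathbb Eu_k^2$, it follows that, uniformly in $y$,
$$
\operatorname{kl}(y)=O(\epsilon^2\|y\|^2),\quad
\|\zeta\|=O(\epsilon),\quad
\|\mathbb E\zeta\|=O(\epsilon^2\|y\|),\quad
\mathbb E\|\zeta\|^2=\{v+O(\|y\|)\}\epsilon^2. \tag{11}
$$
For any schedule, let $y_t$ represent the conditional law of $S_t$ given $X_{<t}$. It is a function of the observations, and the chain rule gives $\operatorname{KL}(Q^{\otimes N}\|\mathbb P_N)=\sum_{t\le N}\mathbb E\operatorname{kl}(y_t)$.

A constant schedule gives $1/\mathsf C\le\kappa=O(\epsilon^2)$ for both nulls. Next, draw the source afresh from $w$ every $D$ steps. At the $i$th step of such a block, (11) gives $\mathbb E\|y\|^2=O((i-1)\epsilon^2)$. The divergence per step is thus $O((D-1)\epsilon^4)$. Lemma 2 completes part 1.

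**Step 4: adaptive lower bounds.** By passing to subsequences, we may assume that $\theta\to0$. If instead $\theta$ is bounded below, the constant schedule already proves the lower bound in part 4.

Fix $\gamma>0$, and consider a fixed number of martingale difference sequences bounded by $O(\epsilon)$. Let $N$ be a multiple of $D$. Each subinterval of $[1,N]$ of length at most $D$ lies in one of $N/D$ intervals of length $2D$. By the maximal Azuma inequality, for some $c>0$, all sums over these subintervals are at most $\gamma$ in absolute value, except with probability $O((N/D)e^{-2c/\theta})$. Take $N=D\lceil e^{c/\theta}\rceil$, and call this the *good event*.

We always include the centered versions of $\log(r_k(X_t)/\lambda_t)$. These logarithms have conditional mean $O(\epsilon^2)$, so on the good event every product in (7) is at most $e^{\gamma+o(1)}$.

Suppose that the target is such that $\sigma\ge N$ on the good event. After time $\sigma$, the predictive law of the schedule in Lemma 3 is still a mixture of known sources, so it costs at most $\kappa$ per step. Lemma 2 then gives
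$$
\frac1{\mathsf C^{\rm ad}}\le\frac1N\sum_{t\le N}\mathbb E\operatorname{kl}(y_t)+O(\epsilon^2e^{-c/\theta}), \tag{12}
$$
where $y_t$ now represents the target.

*Part 3.* Take $y_t\equiv0$. The inflows $q_{t,k}=\epsilon w_k(-u_k(X_t))_+$ have mean at most $\epsilon w_k/x_1$. Include their centered versions in the good event. On that event,
$$
\ell_{t,k}\le e^{\gamma+o(1)}\{w_kx/x_1+\gamma+o(1)\}<w_k
$$
for small $\gamma$. Since $\operatorname{kl}(0)=0$ and $\theta\asymp\epsilon$, (12) gives $\log\mathsf C^{\rm ad}\gtrsim1/\epsilon$.

*Part 4.* Let $\eta=\Gamma\theta$ for a constant $\Gamma>0$, so that $\epsilon=O(\eta)$. Start from $y_1=0$, and let $y_{t+1}$ be the projection of $y_t^+$ onto the ball of radius $\eta$. Write $j_t=y_{t+1}-y_t^+$.

For $\|z\|\le\eta$, let $F_z(y)=\|y-z\|^2$. By (11), the increment $F_z(y_t^+)-F_z(y_t)$ is $O(\eta\epsilon)$ and has conditional mean $(v+o(1))\epsilon^2$. For each $z$ used below, include the centered increments divided by $\eta$ in the good event. Since $F_z\le4\eta^2$ on the ball, telescoping over any interval of length at most $D$ gives
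$$
\sum_t\{F_z(y_t^+)-F_z(y_{t+1})\}\le\eta\,\{v/\Gamma+\gamma+o(1)\}. \tag{13}
$$
For $z=0$, each summand is at least $2\eta\|j_t\|$. Also $q_{t,k}\le\sqrt K\|j_t\|$. For large $\Gamma$ and small $\gamma$, every load is therefore below $\min_kw_k/2$, and hence below $\pi_{t+1,k}$. By (11) and (12), $1/\mathsf C^{\rm ad}=O(\epsilon^2\theta^2)=O(D^2\epsilon^6)$. This completes part 4.

**Step 5: a potential for the sharp constant.** Now let $K=2$ and $D\epsilon\to\infty$, so that $\epsilon=o(\eta)$ for $\eta=\Gamma\theta$. Here $u_1=(1-w)(u_1-u_2)$ and $\lambda=1+\epsilon y(u_1-u_2)$. Thus
$$
v=w^2(1-w)^2\chi^2,\qquad \operatorname{kl}(y)=(1+O(\epsilon))\,\chi^2\epsilon^2y^2/2 .
$$
Let $\Phi$ vanish on $[\eta,\infty)$ and satisfy $\Phi''(y)=(\chi^2/v)(\eta^2-y^2)_+$. It is convex and nonincreasing, with slope $-\Lambda$ on $(-\infty,-\eta]$, where $\Lambda=4\chi^2\eta^3/(3v)$.

Expand $\mathbb E\Phi(y+\zeta)$ using (11). The linear term is $O(\eta^3\epsilon^2)$. Since $\Phi''$ is $O(\eta)$-Lipschitz, the remainder after the quadratic term is $O(\eta\epsilon^3)$. Both are $o(\eta^2\epsilon^2)$. Therefore, uniformly in $y$,
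$$
\operatorname{kl}(y)+\mathbb E\Phi(y+\zeta)-\Phi(y)=(1+o(1))\frac{\chi^2\epsilon^2}2\max\{y^2,\eta^2\}.
$$
For any predictable sequence $y_t$, summing gives
$$
\sum_{t\le N}\mathbb E\operatorname{kl}(y_t)=(1+o(1))\frac{\chi^2\epsilon^2}2\sum_{t\le N}\mathbb E\max\{y_t^2,\eta^2\}-\sum_{t\le N}\mathbb E\{\Phi(y_t^+)-\Phi(y_{t+1})\}+\mathbb E\{\Phi(y_1)-\Phi(y_{N+1})\}. \tag{14}
$$

**Step 6: the band attains the constant.** Use the projected target of Step 4 with any $\Gamma>v/(4w)$. The summand in (13) equals $4\eta q_{t,1}+j_t^2$ for $z=\eta$, and $4\eta q_{t,2}+j_t^2$ for $z=-\eta$. On the good event, both loads are at most
$$
e^{\gamma+o(1)}\{v/\Gamma+\gamma+o(1)\}/4<w-\eta
$$
for small $\gamma$. Thus (12) applies.

For $z\in\{0,\eta\}$, the same summands have total expectation $(1+o(1))Nv\epsilon^2$ over $t\le N$, because $N\epsilon^2\ge\theta\gg\eta^2$. The case $z=0$ gives $\sum_t\mathbb E|j_t|=O(N\epsilon^2/\eta)$. Since $|j_t|=O(\epsilon)$, we get $\sum_t\mathbb Ej_t^2=o(N\epsilon^2)$. The case $z=\eta$ then gives
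$$
\sum_{t\le N}\mathbb Eq_{t,1}=(1+o(1))\,Nv\epsilon^2/(4\eta).
$$
For this target, $\Phi(y_t^+)-\Phi(y_{t+1})=\Lambda q_{t,1}$, and the last term of (14) is $O(\eta^4)=o(N\epsilon^2\eta^2)$. Hence (14) equals $(\tfrac12-\tfrac13+o(1))N\chi^2\epsilon^2\eta^2$. By (12),
$$
1/\mathsf C^{\rm ad}\le(1+o(1))\,\chi^2\epsilon^2\Gamma^2\theta^2/6\qquad\text{for every }\Gamma>v/(4w). \tag{15}
$$

**Step 7: no schedule does better.** Take $\Gamma=v/(4w)$ and any adaptive schedule. Let
$$
w+y_t=\mathbb P(S_t=1\mid X_{<t}),\qquad e_t=\mathbb P(S_t=2,\ S_{t+1}=1\mid X_{\le t}).
$$
Then $y_{t+1}-y_t^+\le e_t$, so $\Phi(y_t^+)-\Phi(y_{t+1})\le\Lambda e_t$.

For $t-D<s\le t$, the events that source 1 is entered at time $s+1$ are disjoint. Each implies $S_{s+1}=\dots=S_{t+1}=1$. By Bayes' rule,
$$
w+y_{t+1}\ge\sum_{s=\max(1,t-D+1)}^te_s\prod_{i=s+1}^t\frac{r_1(X_i)}{\lambda_i}.
$$
Under $Q$, the logarithm of each factor has conditional mean at least $-\kappa$. By Jensen's inequality, each product has conditional mean at least $e^{-D\kappa}$ given $X_{\le s}$. Take expectations and sum over $t<N$. Each $s\le N-D$ appears $D$ times, so
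$$
\sum_{s\le N}\mathbb Ee_s\le D+\frac{e^{D\kappa}}D\sum_{t\le N}(w+\mathbb E|y_t|).
$$
Here $e^{D\kappa}\to1$ and $\Lambda w/D=\chi^2\epsilon^2\eta^2/3$. Also,
$$
\Lambda|y|/D=O(\epsilon^2\eta^2|y|)=o(\epsilon^2\max\{y^2,\eta^2\}).
$$
Substituting into (14) gives
$$
H_N\ge(1-o(1))\,N\chi^2\epsilon^2\eta^2/6-\Lambda(D+1),
$$
where the $o(1)$ term does not depend on $N$. Let $N\to\infty$ in Lemma 2, and let $\Gamma\downarrow v/(4w)$ in (15). The two bounds agree:
$$
\frac1{\mathsf C^{\rm ad}}=(1+o(1))\frac{\chi^2\epsilon^2}6\Big(\frac{vD\epsilon^2}{4w}\Big)^2=(1+o(1))\frac{w^2(1-w)^4\chi^6D^2\epsilon^6}{96}.
$$
This proves part 5. ∎

### B.7 Proof of Corollary 4.7

Let $Q$ be uniform on $\{-1,1\}^2$, let $\phi(z)=z/3$, and let
$$
\frac{dP_\pm}{dQ}(z)=(1\pm3\Delta z_1)(1+3hz_2).
$$
The hull separation is $h$, and the nearest-source separation is $(\Delta^2+h^2)^{1/2}$.

Restrict the attacker to schedules that ignore the second coordinate. That coordinate then adds $O(h^2)$ to the divergence per step. By Lemma 2, $1/\mathsf C$ is at most $O(h^2)$ plus its value for the first coordinate alone. The first coordinate follows (5) with $\epsilon=3\Delta$, $x_0=\log4$ and $x_1=2$.

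Theorem 4.6 holds along every sequence. A subsequence argument therefore makes its bounds uniform for small $\epsilon$: part 1 over all $D$, part 2 over $D\epsilon\le1$, and part 4 over $D\epsilon\ge3$. For $1<D\epsilon<3$, the null contains the null with dwell time $\lceil3/\epsilon\rceil$. For the first coordinate this gives $1/\mathsf C^{\rm ad}=O(\epsilon^4)=O(D^2\epsilon^6)$, which completes the proof. ∎
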